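# Robust Learning of Languages under Recursive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class is robustly learnable when all its images under a given family of operators are learnable. For languages presented by positive data, Jain, Martin and Stephan characterised this notion for automatic classes and first-order definable translators. This paper develops the theory for all indexed families and recursive operators. Its basis is an isolation theorem: an enumerable class withstands recursive recoding only if each member is distinguished from all others by finitely many membership values. We deduce three classifications of infinite indexed families. Under enumeration operators that preserve noninclusions, explanatory and behaviourally correct robustness coincide and amount to a finite covering condition. Under all enumeration operators, behaviourally correct robustness holds exactly when each language is comparable with almost all others and all intervals of the inclusion order are finite. Under general recursive enumeration operators, robustness relative to every oracle is a local form of finite elasticity. We also show that both directions of the language analogue of Bārzdiņš' conjecture fail. No infinite enumerable class of r.e. languages remains explanatorily learnable under all enumeration operators, yet some infinite class of recursive languages, contained in no indexed family, does.

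**Keywords.** Inductive inference, robust learning, enumeration operators, indexed families, query learning, finite elasticity.

## 1 Introduction

In Gold's model [11], a learner reads an enumeration of an unknown language and must eventually settle on a grammar for it. Success may come from the structure of the class of candidates, or merely from the way in which that class is encoded. Robust learning separates the two by asking that learnability survive every effective recoding. For classes of recursive functions, Bārzdiņš conjectured that exactly the subclasses of uniformly recursive classes survive all general recursive operators; see [23]. Fulk [10] refuted the conjecture. Jain, Smith and Wiehagen [14] and Ott and Stephan [19] went on to study how far robust function learning extends.

For languages, the effective recodings of positive data are the enumeration operators. Jain, Martin and Stephan [12] observed that the direct transfer of the definition excludes even the class of singletons. They therefore restricted the classes to automatic ones, and the operators to first-order definable *translators*, which preserve inclusions and noninclusions. In that setting they obtained characterisations for many criteria. They noted that their concepts make sense for all r.e. languages, but their theorems concern automatic classes and depend on the decidability of first-order properties. Their results thus leave open what robust language learning is in the setting of Bārzdiņš and Fulk, where operators are algorithms and the classes include such standard examples as the pattern languages.

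We answer this question for all indexed families and, for explanatory learning under unrestricted operators, for all enumerable classes of r.e. languages. The answer differs from the automatic one because of a new obstruction. An operator can replace each datum by infinitely many copies, and then add finitely many copies of every possible datum to all languages. No inclusion or noninclusion is lost. Nevertheless, if the added copies are suitably enumerated, a recursive learner cannot recognise enough of the evidence against its hypothesis. We prove that it can then succeed only if each language is determined within the class by finitely many membership values. Robust learning from positive data thereby becomes a question about membership queries, asked with the help of the halting problem.

This principle explains the example of the singletons in a strong way: *every* infinite enumerable class has an image that is not explanatorily learnable. Still, the unrestricted definition is not confined to finite classes. It admits infinite classes that cannot be enumerated. For behaviourally correct learning, it admits precisely the indexed families whose inclusion order resembles a chain of integers. Restricting the operators in either of two natural ways gives richer notions, both of which include the pattern languages.

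The closest earlier work is [12], from which we borrow the maps $X\mapsto\{k:X\not\subseteq L_k\}$ and $X\mapsto\{k:L_k\subseteq X\}$. The learnability of a single uniformly r.e. class was studied in [4, 8], and connections between queries and learning in the limit in [17]. Finite elasticity [18, 22] and the absence of infinite antichains [20] are known ingredients of sufficient conditions for learnability. Kanazawa [15] and Akama [1] proved preservation theorems for finite elasticity, to which we supply a converse.

Sections 2 and 3 fix the definitions, and Section 4 lists the results. Section 5 proves the isolation theorem. Section 6 treats translators, Sections 7 and 8 unrestricted operators, and Section 9 operators that preserve decidability.

## 2 Classes, tests and operators

We follow [21] for recursion theory. A *language* is an r.e. subset of $\mathbb N$. We write $\varphi_e$ for the $e$-th partial recursive function, $W_e$ for its domain, and $K$ for the halting problem. By the limit lemma, a total function is $K$-recursive iff it is the pointwise limit of a recursive approximation.

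We identify $\mathbb N\times\mathbb N$ with $\mathbb N$ through a recursive bijection under which the code of $(n,z)$ is at least $n$. The $n$-th *row* of a set $S$ is $\{z:(n,z)\in S\}$. Two sets *agree below* $m$ if they have the same elements smaller than $m$.

**Definition 1.** A family $\mathbf I=(L_i)_{i\in\mathbb N}$ is *uniformly recursive* if $\{(i,x):x\in L_i\}$ is recursive. It is an *indexed family* if it is also repetition-free. It is *enumerable* if $L_i=W_{h(i)}$ for a recursive function $h$, and *limit-enumerable* if this holds for a $K$-recursive $h$.

We use the same terms for the underlying classes. Every infinite uniformly recursive class has a repetition-free listing, because its least indices form an r.e. set. Finite classes have only finite images and are robustly learnable in every sense considered below.

**Definition 2.** A *test* is an r.e. collection of finite sets, given by an r.e. index. A set $X$ *passes* the test if it contains one of these finite sets, and *fails* it otherwise. A *finite test* is a finite collection, given explicitly.

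A sequence of tests $(U_n)_{n\in\mathbb N}$ defines the map
$$\Phi(X)=\{n:X\text{ passes }U_n\}.$$
This map is an *enumeration operator* if the sequence is recursive, and a *limit operator* if it is $K$-recursive. We write $\Phi(\mathbf I)$ for $(\Phi(L_i))_{i\in\mathbb N}$.

An enumeration operator $\Phi$ is a *translator* for $\mathbf I$ if $L_i\not\subseteq L_j$ implies $\Phi(L_i)\not\subseteq\Phi(L_j)$. We then call $\Phi(\mathbf I)$ a *recursive translation* of $\mathbf I$. An enumeration operator $\Phi$ is *general recursive* if one oracle machine decides $\Phi(X)$ from $X$, for all $X\subseteq\mathbb N$.

All these maps preserve inclusions. Enumeration operators are closed under composition and preserve enumerability and limit-enumerability. The conditions "$F\subseteq X$", for finite $F$, and "$X\not\subseteq B$", for recursive $B$, are tests. The oracle $K$ decides whether a given r.e. set passes a given test. The text-preserving translators of [12] are translators in our sense, since their values on finite sets are uniformly decidable.

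Call $\Phi$ and $\Psi$ *equivalent* if $\Phi(X)\subseteq\Phi(Y)\Leftrightarrow\Psi(X)\subseteq\Psi(Y)$ for all $X,Y$. The next lemma lets us use $K$ when designing enumeration operators.

**Lemma 3.** *Every limit operator $\Psi$ is equivalent to an enumeration operator $\Phi$ such that, whenever $\Psi(X)$ and $\Psi(Y)$ agree below $m$, so do $\Phi(X)$ and $\Phi(Y)$.*

**Proof.** Let $u(n,t)$ be a recursive approximation to the index of the $n$-th test of $\Psi$. Let $t_n$ be the least stage from which $u(n,\cdot)$ is constant. The set $E=\{(n,t):t\ne t_n\}$ is r.e. Indeed, $t\neq t_n$ iff either $u(n,\cdot)$ changes after stage $t$, or $t>0$ and $u(n,t-1)=u(n,t)$. Put
$$\Phi(X)=E\cup\{(n,t):X\text{ passes the test with index }u(n,t)\}.$$
Then $\Phi(X)=E\cup\{(n,t_n):n\in\Psi(X)\}$, which gives both claims. $\square$

## 3 Texts and learnability

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. For a finite sequence $\sigma$, let $\mathrm{rng}(\sigma)$ be the set of numbers in it. We say that $\sigma$ is *for* $L$ if $\mathrm{rng}(\sigma)\subseteq L$. Concatenation is written $\sigma\diamond\tau$. A *learner* is a recursive function from finite sequences to r.e. indices.

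**Definition 4** ([6, 7, 11]). A learner **BC**-*learns* $L$ if, on every text for $L$, almost all its conjectures are indices for $L$. It **Fex**-*learns* $L$ if, in addition, it makes only finitely many distinct conjectures on each such text. It **Ex**-*learns* $L$ if on each such text its conjectures converge to one index for $L$. A class is learnable under a criterion if one learner learns all its members.

These criteria are called behaviourally correct, vacillatory and explanatory learning, respectively.

**Fact 5** (Blum and Blum [5]; see [13]). *If $M$ **BC**-learns $L$, then there is a sequence $\sigma$ for $L$ such that $W_{M(\sigma\diamond\tau)}=L$ for every $\tau$ for $L$. If $M$ **Ex**-learns $L$, one can also require $M(\sigma\diamond\tau)=M(\sigma)$.*

Such a $\sigma$ is a *locking sequence*. In a class learnt by $M$, its range is a *tell-tale* for $L$ [2]: a finite subset of $L$ contained in no member of the class that is a proper subset of $L$.

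**Definition 6.** Let $\mathbf H=(H_i)_{i\in\mathbb N}$ be a family of sets. A number $m$ *isolates* $H_i$ if every $H_j$ that agrees with $H_i$ below $m$ equals $H_i$. The family is *discrete* if each member is isolated by some number. It is *$K$-discrete* if such a number can be found $K$-recursively from $i$.

A *characteristic sample* of $H_i$ is a finite $F\subseteq H_i$ such that $F\subseteq H_j$ implies $H_i\subseteq H_j$.

A limit-enumerable family is $K$-discrete iff a machine with oracle $K$ can identify each member by finitely many membership queries. In one direction, the machine tries each $i$ in turn, querying below its isolating number. In the other, any bound on the queries made for $H_i$ isolates $H_i$.

In an indexed family, being a characteristic sample of $L_i$ is a $\Pi^0_1$ property. Hence $K$ can find characteristic samples whenever they exist.

Part 1 of the next lemma is folklore, and part 2 is due to Kobayashi [16].

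**Lemma 7.** *The following families are **Ex**-learnable.*

1. *Limit-enumerable $K$-discrete families.*
2. *Uniformly recursive families in which every member has a characteristic sample.*

**Proof.** Let the input $\sigma$ have length $t$.

1. The oracle $K$ computes from $i$ an index for $H_i$, an isolating number $m(i)$, and the part of $H_i$ below $m(i)$. Using the stage $t$ approximations to these data, conjecture the first $H_i$, $i\le t$, that agrees with $\mathrm{rng}(\sigma)$ below $m(i)$.

2. Consider the $H_i$ with $i\le t$ that contain $\mathrm{rng}(\sigma)$. Conjecture the first whose part below $t$ is contained in all the others.

In either case, conjecture $0$ if no candidate qualifies. The first occurrence of the target in the family qualifies at almost all stages. Each earlier member fails at almost all stages. $\square$

## 4 Overview of the main results

The first group of results applies to all limit-enumerable classes of r.e. languages.

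- Theorem 8, the isolation theorem, derives discreteness from **BC**-learnability of suitable images, and $K$-discreteness from **Ex**-learnability.
- Corollary 9 shows that all recursive translations are **Ex**-learnable iff all are learnable from membership queries with oracle $K$.
- Theorem 15 shows that all images under enumeration operators are **Ex**-learnable iff the class is finite.

Theorem 16 shows that the last result is sharp. It fails for a class of recursive languages that is given by a $\Pi^0_2$ set of indices and lies in no indexed family.

The second group characterises robustness for all indexed families.

- Theorem 11 treats translators, for which **Ex** and **BC** coincide.
- Theorem 14 treats arbitrary enumeration operators, for which **Fex** and **BC** coincide and depend only on the inclusion order.
- Theorem 17 treats general recursive operators. Theorem 18 identifies its relativised form with local finite elasticity and gives a parallel result for well-quasi-orders.

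## 5 General characterisation

**Theorem 8 (Isolation).** *Let $\mathbf I$ be limit-enumerable and let $\Psi$ be a limit operator. There are enumeration operators $\Phi_1$ and $\Phi_2$, both equivalent to $\Psi$, such that the following hold.*

1. *If $\Phi_1(\mathbf I)$ is **Ex**-learnable, then $\Psi(\mathbf I)$ is $K$-discrete.*
2. *If $\Phi_2(\mathbf I)$ is **BC**-learnable, then $\Psi(\mathbf I)$ is discrete.*

**Proof.** Take $\Phi$ from Lemma 3 and put $H_i=\Phi(L_i)$. The family $\mathbf H=(H_i)_{i\in\mathbb N}$ is limit-enumerable. A number that isolates $H_i$ in $\mathbf H$ also isolates $\Psi(L_i)$ in $\Psi(\mathbf I)$, so it suffices to prove the conclusions for $\mathbf H$.

For an r.e. set $S$ all of whose rows are finite, define
$$\Theta_S(X)=S\cup(X\times\mathbb N).$$
This is an enumeration operator, and $\Theta_S(X)\subseteq\Theta_S(Y)$ iff $X\subseteq Y$. Both $\Phi_1$ and $\Phi_2$ will have the form $\Theta_S\circ\Phi$.

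*Part 1.* We use a domination argument of the kind familiar from hypersimple sets. Let $g(n)$ be one more than the largest defined value $\varphi_e(x)$ with $e,x\le n$, or $1$ if there is none. Then $g$ is nondecreasing and eventually exceeds every recursive function. The set $S=\{(n,z):z<g(n)\}$ is r.e. Write $\Theta=\Theta_S$, and suppose that $M$ **Ex**-learns $\Theta(\mathbf H)$.

Given $i$, call a finite sequence *$m$-correct* if all its pairs with first coordinate below $m$ belong to $\Theta(H_i)$. Search for $\sigma$ and $m$ such that:

(a) $\sigma$ is for $\Theta(H_i)$, and all first coordinates in $\sigma$ are below $m$;

(b) $M(\sigma\diamond\tau)=M(\sigma)$ for every $m$-correct $\tau$.

Given an index for $H_i$, condition (a) is $\Sigma^0_1$ and condition (b) is $\Pi^0_1$. Hence $K$ can carry out the search.

To see that it ends, take a locking sequence $\sigma$ for $\Theta(H_i)$. Condition (a) holds for all large $m$. If (b) holds for some $m$, then it holds for all larger $m$. So suppose that (b) fails for every $m$. A counterexample $\tau_m$ can then be found recursively from $m$. For large $m$, all second coordinates in $\tau_m$ are below $g(m)$. Its pairs with first coordinate at least $m$ therefore lie in $S$, and its other pairs lie in $\Theta(H_i)$ by $m$-correctness. Thus $\tau_m$ is for $\Theta(H_i)$, contradicting the choice of $\sigma$.

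Let $(\sigma,m)$ be the pair found, and let $H_j$ agree with $H_i$ below $m$. Then $\sigma$ is for $\Theta(H_j)$, and every sequence for $\Theta(H_i)$ or for $\Theta(H_j)$ is $m$-correct. So $M$ converges to $M(\sigma)$ on a text for each of these languages, and $H_i=H_j$. Hence $m$ isolates $H_i$.

*Part 2.* If $\mathbf H$ is discrete, any $S$ will do. Otherwise fix a member $H$ that is not isolated. We construct $S$ so that $\Theta_S(\mathbf H)$ is not **BC**-learnable.

Suppose first that, for some $m$, every member agreeing with $H$ below $m$ is a subset of $H$. Then $\Theta_\varnothing(H)$ has no tell-tale, and $S=\varnothing$ suffices.

In the remaining case, put $c_0=0$. For $e\ge1$, use $K$ to find a member $X_e$ of $\mathbf H$ and a number $c_e$ such that
$$X_e\text{ agrees with }H\text{ below }c_{e-1}+1,\qquad c_e\in X_e\setminus H.$$
The sequence $(c_e)$ is strictly increasing. Choose a recursive approximation $c_{e,t}$ that is strictly increasing in $e$ at every stage $t$. Fix a recursive enumeration of $H$.

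List all pairs of a partial recursive function and a finite sequence as $(M_e,\sigma_e)$, $e\geq1$, with each pair occurring infinitely often. Let $E_e(\tau)$ be the language conjectured by $M_e$ on $\sigma_e\diamond\tau$, or $\varnothing$ if there is no conjecture. These sets are uniformly r.e. Requirement $e$ tries to prevent $\sigma_e$ from being a locking sequence for $\Theta_S(H)$, and it may hold a witness $(\tau,z)$.

At stage $t$, treat $e=1,\ldots,t$ in order. Requirement $e$ drops its witness if $c_{e,t}\ne c_{e,t-1}$ or if $(c_{e,t},z)$ has entered $S$. If it now has no witness, it looks for $(\tau,z)$, of code at most $t$, such that:

(i) $(c_{e,t},z)$ has appeared in $E_e(\tau)$ by stage $t$, and belongs neither to $\mathrm{rng}(\tau)$ nor to the current $S$;

(ii) for each pair $(n,u)$ in $\tau$ with $n\le c_{e-1,t}$, either $(n,u)$ is in the current $S$ or $n$ has appeared in $H$ by stage $t$.

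If there is such a pair, the requirement *acts*. It takes the least one as its witness and puts into $S$ every $(n,u)$ in $\tau$ with $n>c_{e-1,t}$. This makes $\tau$ a sequence for $\Theta_S(H)$.

A requirement $e'>e$ acting at stage $t$ changes only rows beyond $c_{e,t}$. So $e$ drops a witness only after a change in $c_{e,t}$ or an action of a smaller requirement. By induction, each requirement acts finitely often. Row $n$ receives elements only from requirements $e\le n$, so every row of $S$ is finite.

Suppose that $M$ **BC**-learns $\Theta_S(\mathbf H)$, and let $\sigma$ be a locking sequence for $\Theta_S(H)$. Choose $e$ with $(M_e,\sigma_e)=(M,\sigma)$ so large that all first coordinates in $\sigma$ are at most $c_{e-1}$. Then $\sigma$ is for $\Theta_S(X_e)$. Since $M$ learns this language, some $\tau$ for it satisfies $E_e(\tau)=\Theta_S(X_e)$. Choose $z$ with $(c_e,z)\notin S\cup\mathrm{rng}(\tau)$. The pair $(\tau,z)$ satisfies (i) and (ii) at all late stages.

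Requirement $e$ therefore ends with a permanent witness $(\tau',z')$. The sequence $\tau'$ is for $\Theta_S(H)$, and $(c_e,z')\in E_e(\tau')$. But $(c_e,z')\notin S$ and $c_e\notin H$, so $E_e(\tau')\ne\Theta_S(H)$. This contradicts the choice of $\sigma$. $\square$

An enumeration operator equivalent to a translator is again a translator. Theorem 8 and Lemma 7 thus give the following.

**Corollary 9.** *All recursive translations of a limit-enumerable family are **Ex**-learnable iff all of them are $K$-discrete, that is, learnable from membership queries with oracle $K$.*

**Example 10.** Consider $\varnothing$ together with the sets $\{x:x\ge n\}$, $n\in\mathbb N$. In unary notation this class is automatic. It is well ordered by $\supset$, so all its automatic translations are learnable [12, Theorem 15]. However, $\varnothing$ is not isolated. By Theorem 8, some recursive translation is not even **BC**-learnable.

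## 6 Learning under translators

For indexed families, the quantifier over translators can be replaced by a covering condition on the family itself.

**Theorem 11.** *For an indexed family $\mathbf I=(L_i)_{i\in\mathbb N}$, the following are equivalent.*

1. *Every recursive translation of $\mathbf I$ is **Ex**-learnable.*
2. *Every recursive translation of $\mathbf I$ is **BC**-learnable.*
3. *For every $i$ and every $K$-recursive sequence of explicitly given finite sets $F_k\subseteq L_k$, there is $b$ such that*
$$\forall j\ne i\ \exists k\le b\ \big[(L_j\subseteq L_k\wedge L_i\not\subseteq L_k)\vee(F_k\subseteq L_j\wedge L_k\not\subseteq L_i)\big].$$

**Proof.** Clearly 1 implies 2.

Assume 3, let $\Phi$ be a translator, and put $H_k=\Phi(L_k)$. Whenever $L_k\not\subseteq L_l$, use $K$ to find $y_{k,l}\in H_k\setminus H_l$ and a finite $F_{k,l}\subseteq L_k$ with $y_{k,l}\in\Phi(F_{k,l})$. Otherwise put $F_{k,l}=\varnothing$.

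Given $i$, apply 3 to the sequence $(F_{k,i})_{k\in\mathbb N}$. Once $K$ has computed these sets and decided the noninclusions for $k\le b$, the displayed condition is $\Pi^0_1$. So $K$ can find a suitable $b$ from $i$.

For $j\neq i$, the first alternative gives $y_{i,k}\in H_i\setminus H_j$, and the second gives $y_{k,i}\in H_j\setminus H_i$. Thus any number exceeding all the defined $y_{i,k}$ and $y_{k,i}$ with $k\le b$ isolates $H_i$. The translation is $K$-discrete, and Lemma 7 gives 1.

Now suppose that 3 fails for $i$ and $(F_k)$. Define a test $U_{k,l}$ for each pair $(k,l)$.

- If $L_k\subseteq L_l$, no set passes $U_{k,l}$.
- If $L_k\not\subseteq L_l$ and $L_i\not\subseteq L_l$, the test is "$X\not\subseteq L_l$".
- If $L_k\not\subseteq L_l$ and $L_i\subseteq L_l$, the test is "$F_k\cup\{\min(L_k\setminus L_l)\}\subseteq X$".

These tests define a limit operator $\Psi$. It preserves noninclusions on $\mathbf I$, since in the last two cases $L_k$ passes $U_{k,l}$ and $L_l$ fails it.

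Given $b$, choose $j\ne i$ for which both alternatives in 3 fail for all $k\le b$. Consider $U_{k,l}$ with $k,l\le b$. If it is of the second kind, both $L_i$ and $L_j$ pass it. If it is of the third kind, $L_i$ fails it. Moreover $L_k\not\subseteq L_i$ in that case, so $F_k\not\subseteq L_j$ and $L_j$ fails it too.

Since $\Psi(L_j)\ne\Psi(L_i)$ and $b$ was arbitrary, $\Psi(L_i)$ is not isolated. By Theorem 8, condition 2 fails. $\square$

In many cases the covering condition reduces to a property of the inclusion order:
$$\forall i\ \exists b\ \forall j\ne i\ \exists k\le b\ \big[(L_j\subseteq L_k\wedge L_i\not\subseteq L_k)\vee(L_k\subseteq L_j\wedge L_k\not\subseteq L_i)\big].\tag{$\star$}$$

**Corollary 12.** *Let $\mathbf I$ be an indexed family.*

1. *Condition $(\star)$ implies that every recursive translation is **Ex**-learnable. The converse holds if every member of $\mathbf I$ has a characteristic sample.*
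2. *If inclusion in $\mathbf I$ is decidable, then $(\star)$ holds iff every enumerable family $(H_i)$ satisfying $H_i\subseteq H_j\Leftrightarrow L_i\subseteq L_j$ is **Ex**-learnable.*

**Proof.** Condition $(\star)$ implies condition 3 of Theorem 11. For the converse, take the $F_k$ to be characteristic samples.

For 2, put $L'_i=\{k:L_k\subseteq L_i\}$. This indexed family has the same inclusion order as $\mathbf I$, and $\{i\}$ is a characteristic sample of $L'_i$. Its recursive translations are exactly the families $(H_i)$ in the statement, each obtained through $X\mapsto\bigcup_{k\in X}H_k$. Now apply 1. $\square$

For automatic classes, $(\star)$ says that every automatic translation is learnable from membership queries [12, Theorem 46]. Corollary 12 shows that the same condition governs learning from *positive data* once arbitrary enumerable families with the same inclusion order are admitted.

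**Example 13.** The nonerasing pattern languages over a finite alphabet [3] satisfy $(\star)$. Let $L_i$ come from a pattern of length $n$. All languages of longer patterns lie in the language of $x_1\cdots x_{n+1}$, which does not contain $L_i$. Each of the finitely many other languages $L_j$ is handled by $k=j$.

The singletons have characteristic samples and violate $(\star)$. The sets $\mathbb N\setminus\{i\}$ have the same inclusion order but satisfy condition 3 of Theorem 11, because each finite set lies in almost all of them. So the finite sets in that condition cannot be dispensed with.

## 7 Behaviourally correct learning under all operators

When operators may also destroy noninclusions, robustness depends only on the inclusion order, even if that order is undecidable.

**Theorem 14.** *For an indexed family $\mathbf I=(L_i)_{i\in\mathbb N}$, the following are equivalent.*

1. *Every image of $\mathbf I$ under an enumeration operator is **Fex**-learnable.*
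2. *Every such image is **BC**-learnable.*
3. *Each member is $\subseteq$-comparable with all but finitely many members, and only finitely many members lie between any two members.*

**Proof.** Put
$$T(k,l)=\{j:L_j\not\subseteq L_k\text{ and }L_l\not\subseteq L_j\}.$$
These sets are uniformly r.e. Condition 3 holds iff all of them are finite. Indeed, $T(k,k)$ indexes the members incomparable with $L_k$. Also, a member comparable with both $L_k$ and $L_l$ has its index in $T(k,l)$ iff it lies strictly between them, above $L_k$ and below $L_l$.

Clearly 1 implies 2. Assume 2. By Theorem 8, every image of $\mathbf I$ under a limit operator is discrete. Apply this to the tests "$L_i\cap\{0,\ldots,n\}\subseteq X$", $n\in\mathbb N$. Since $L_i$ passes all of them, isolation of its image yields a characteristic sample of $L_i$.

Suppose that some $T(k,l)$ is infinite, and list its languages recursively without repetition as $X_0,X_1,\ldots$. Write $X<Y$ if the least element of their symmetric difference belongs to $Y$. This linear order extends proper inclusion and is decidable on the list.

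Call $n$ a *peak* if $X_m<X_n$ for all $m>n$; this is a $\Pi^0_1$ property. If there are infinitely many peaks, they give a $K$-recursive decreasing subsequence. Otherwise there is a recursive increasing subsequence. Denote the subsequence by $(Y_n)$.

- If it increases, use the tests "$X\not\subseteq Y_n$". The language $L_l$ passes them all, whereas $Y_m$ passes those with $n<m$ and fails the $m$-th.
- If it decreases, use the tests "$F_n\subseteq X$", where $F_n$ is a characteristic sample of $Y_n$ found with $K$. The language $L_k$ fails them all, whereas $Y_m$ fails those with $n<m$ and passes the $m$-th.

In either case the image is not discrete, a contradiction. Hence 3 holds.

Now assume 3. Let $\Phi$ be an enumeration operator and put $H_j=\Phi(L_j)$. We may assume that the image has at least two distinct members. As the sets $T(k,l)$ are finite and uniformly r.e., $K$ computes them explicitly.

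A set $H$ *fits* a triple $(P,N,T)$ of finite sets if $P\subseteq H$ and $N\cap H=\varnothing$. Call the triple a *certificate* if every member of the image that fits it equals $H_j$ for some $j\in T$.

Whenever $x\notin H_k$ and $y\in H_l$, the triple $(\{x\},\{y\},T(k,l))$ is a certificate, by monotonicity of $\Phi$. The oracle $K$ can list these triples. Every member of the image fits one, except possibly a least and a greatest member.

Suppose that $H_k$ is least. Choose $l$ and $y\in H_l\setminus H_k$. If $H_j\ne H_k$, then $L_j\not\subseteq L_k$, so either $y\in H_j$ or $j\in T(k,l)$. Hence some finite set $N$ disjoint from $H_k$ meets every other member. Then $(\varnothing,N,\{k\})$ is a certificate that $H_k$ fits.

Suppose that $H_l$ is greatest. Choose $k$ and $x\in H_l\setminus H_k$. If $H_j\ne H_l$, then $L_l\not\subseteq L_j$, so either $x\notin H_j$ or $j\in T(k,l)$. Hence some finite $P\subseteq H_l$ lies in no other member. Then $(P,\varnothing,\{l\})$ is a certificate that $H_l$ fits.

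After adding these at most two triples, we have a $K$-recursive list of certificates, and each member fits one. From a text, a learner finds in the limit the first certificate $(P,N,T)$ that the target fits. At stage $t$, it compares the data with the stage $t$ enumeration of each $H_j$, for $j$ in its current guess for $T$. It outputs a fixed index for an $H_j$ with the longest initial agreement, measured up to $t$.

Eventually the guess for $T$ is right. The agreement tends to infinity for correct candidates and is eventually bounded for the others. So the learner eventually uses only correct indices from a finite set, which proves 1. $\square$

For example, condition 3 holds for every indexed chain of order type $\omega$, $\omega^*$ or $\mathbb Z$.

## 8 Explanatory learning under all operators

The conclusion changes sharply if the learner must converge to a single index.

**Theorem 15.** *All images of a limit-enumerable class under enumeration operators are **Ex**-learnable iff the class is finite.*

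**Proof.** Finite classes have finite, hence learnable, images. For a contradiction, let $\mathbf I$ be limit-enumerable with infinitely many distinct members, and suppose that all its images are **Ex**-learnable. Members are always handled through their indices. Say that a test *splits* two sets if exactly one of them passes it. Theorem 8 gives the following property.

> (†) Fix a $K$-recursive list of tests. From a member $A$, the oracle $K$ can find a finite part of the list such that, for every member $X$, if some test in the list splits $A$ and $X$, then one in the finite part does.

Call a sequence of triples $(A_e,B_e,U_e)$, each consisting of two members and a test, *independent* if $U_e$ splits $A_d$ and $B_d$ exactly when $d=e$.

*Step 1: there is no infinite $K$-recursive independent sequence.* Suppose that there is one. Take a set $E$ that is r.e. in $K$ but not recursive in $K$, and apply (†) to a $K$-recursive listing of the tests $U_e$, $e\in E$. Then $e\in E$ iff some test in the finite part found for $A_e$ splits $A_e$ and $B_e$. So $K$ decides $E$, a contradiction.

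*Step 2: we obtain an infinite linear order.* Suppose that $(A_d,B_d,U_d)_{d<e}$ is independent. Call a finite test *neutral* if it splits none of these pairs. The oracle $K$ decides neutrality. Let $\preceq$ be the least quasi-order on the members that contains inclusion and makes $A_d$ equivalent to $B_d$ for each $d<e$. We claim that
$$X\preceq Y\iff\text{every neutral test passed by }X\text{ is passed by }Y.\tag{1}$$

The forward implication is immediate. For the converse, suppose that $X\not\preceq Y$, and let $\mathcal T$ consist of $X$, $Y$ and all $A_d,B_d$. If $P,Q\in\mathcal T$, $X\preceq P$ and $X\not\preceq Q$, then $P\not\subseteq Q$. For each such $P$, choose a finite subset contained in no such $Q$. These subsets form a finite test. Within $\mathcal T$, exactly the sets $P$ with $X\preceq P$ pass it. It is therefore neutral, passed by $X$ and failed by $Y$. This proves (1).

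Using $K$, search for members $A_e,B_e$ split by no earlier $U_d$, together with two neutral tests: one passed by $A_e$ but not $B_e$, and one passed by $B_e$ but not $A_e$. If the search succeeds, take the first test as $U_e$. The extended sequence is independent.

Each extension merges only two equivalence classes. Indeed, the new quasi-order relates $X$ to $Y$ iff either $X\preceq Y$, or $X\preceq P$ and $Q\preceq Y$ for some $P,Q\in\{A_e,B_e\}$. A member $X$ involved in a new equivalence therefore satisfies $Q\preceq X\preceq P$ for some such $P,Q$. By (1), $A_e$ and $B_e$ were incomparable, so $P=Q$ and $X$ was equivalent to one of them. Thus, starting from the empty sequence, there are infinitely many equivalence classes after any finite number of extensions.

By Step 1, some search never ends. Fix $e$, $\preceq$ and the notion of neutrality at that point. The tests $U_d$, $d<e$, divide the members into finitely many cells. By (1), any two members of a cell are $\preceq$-comparable. Choose a cell $\mathcal Z$ that meets infinitely many equivalence classes. Its set of indices is $K$-recursive.

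*Step 3: $K$ computes successors and predecessors in $\mathcal Z$.* Apply (†) to the list of all neutral tests. For $A\in\mathcal Z$, consider the finite part found for $A$. Let $V_A$ be the conjunction of the tests in it that $A$ passes, and $V'_A$ the disjunction of those that $A$ fails. These are again finite tests. Write $\prec$ for the strict part of $\preceq$. By (1), (†) and comparability, every $X\in\mathcal Z$ satisfies
$$X\text{ passes }V_A\iff A\preceq X,\qquad X\text{ passes }V'_A\iff A\prec X.$$
In particular, $K$ decides $\preceq$ on $\mathcal Z$.

Next apply (†) to the list $(V_B)_{B\in\mathcal Z}$. For $A\in\mathcal Z$, it provides a finite set of members $B$. If $A\prec X\in\mathcal Z$, then $V_X$ splits $A$ and $X$. Hence one of these finitely many $B$ satisfies $A\prec B\preceq X$. So either none of them is strictly above $A$, and $A$ is greatest in $\mathcal Z$, or a least one strictly above $A$ is an immediate successor of $A$. The same argument with $(V'_B)_{B\in\mathcal Z}$ finds an immediate predecessor unless $A$ is least.

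Start anywhere in $\mathcal Z$ and take successors repeatedly, and likewise predecessors. These processes cannot both stop, as $\mathcal Z$ meets infinitely many equivalence classes. We obtain a $K$-recursive strictly monotone sequence $C_0,C_1,\ldots$ in $\mathcal Z$. Pair $C_{2n}$ with $C_{2n+1}$, and attach the test $V_A$, where $A$ is the larger of the two. This is an infinite $K$-recursive independent sequence, contradicting Step 1. $\square$

The theorem covers every class given by a $\Sigma^0_2$ set of r.e. indices. It does not extend to $\Pi^0_2$ sets, and the counterexample also gives an analogue of Fulk's theorem.

**Theorem 16.** *There is an infinite class of recursive languages, given by a $\Pi^0_2$ set of r.e. indices and contained in no indexed family, all of whose images under enumeration operators are **Ex**-learnable.*

**Proof.** Let $R_k$ consist of those $x>0$ for which $\varphi_k(0),\ldots,\varphi_k(x)$ are defined and $\varphi_k(x)=1$. These sets are uniformly r.e. Each is recursive, and every recursive subset of $\mathbb N\setminus\{0\}$ occurs among them. Put
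$$L_n=\{(k,x):k\ge n\text{ or }x\in R_k\}.$$
This is an enumerable, strictly descending chain of recursive languages. No indexed family contains infinitely many of them. Otherwise the rows of its members would form a uniformly recursive family containing every $R_k$, which diagonalisation rules out.

By Friedberg's maximal set theorem [9], relativised to $K$, there is an infinite $\Pi^0_2$ set $C$ such that every set r.e. in $K$ contains either finitely many or almost all elements of $C$. We show that $\{L_n:n\in C\}$ is as required. Choosing r.e. indices for the $L_n$ by a strictly increasing recursive function gives a $\Pi^0_2$ set of indices.

Let $\Phi$ be an enumeration operator and put $H_n=\Phi(L_n)$, so that $H_0\supseteq H_1\supseteq\cdots$. If there are only finitely many distinct $H_n$, the image is learnable. Otherwise $K$ can find $0=p_0<p_1<\cdots$ with $H_{p_r-1}\ne H_{p_r}$ for all $r>0$. Indices in different blocks $[p_r,p_{r+1})$ have different images.

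Let $G$ be the set of $n$ such that every larger number in the block of $n$ lies outside $C$. This set is r.e. in $K$. Its intersection with $C$ consists of the largest element of $C$ in each block that meets $C$, and is therefore infinite. Hence $G$ contains almost all of $C$. So, from some $r_0$ on, each block contains at most one element of $C$.

For $r\ge r_0$, enumerate the complement of $C$ with oracle $K$ until at most one element of the $r$-th block remains. Let $n_r$ be that element, or $p_r$ if none remains. The image of our class is contained in
$$\{H_n:n<p_{r_0}\}\cup\{H_{n_r}:r\ge r_0\}.$$
After removing finitely many repetitions, this is a limit-enumerable strictly descending chain. For each member, $K$ finds an element distinguishing it from each of its at most two neighbours. Any number larger than these elements isolates it. The chain is therefore $K$-discrete, and Lemma 7 applies. $\square$

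The direct language analogue of Bārzdiņš' conjecture would say that a class of recursive languages is robustly **Ex**-learnable iff it lies in an indexed family. By Theorem 15, every infinite indexed family refutes one direction. Theorem 16 refutes the other, and does so also when only translators or only general recursive operators are admitted.

## 9 Operators that preserve decidability

The operators of Theorem 8 may turn recursive languages into nonrecursive ones. General recursive operators cannot, and they lead to a different notion of robustness.

**Theorem 17.** *For an indexed family $\mathbf I=(L_i)_{i\in\mathbb N}$, the following are equivalent.*

1. *Every image under a general recursive enumeration operator is **Ex**-learnable.*
2. *Every such image is **BC**-learnable.*
3. *There do not exist a member $L$, a recursive sequence $(i_n)$ and a recursive sequence of explicitly given finite sets $(G_n)$ such that each $G_n$ is disjoint from $L_{i_n}$, meets $L$, and meets every $L_{i_m}$ with $m>n$.*

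**Proof.** Clearly 1 implies 2. If 3 fails, put $\Phi(X)=\{n:X\cap G_n\ne\varnothing\}$. This operator is general recursive. We have $\Phi(L)=\mathbb N$, while $\Phi(L_{i_m})$ contains every $n<m$ and omits $m$. So $\Phi(L)$ has no tell-tale, and 2 fails.

Assume 3 and let $\Phi$ be general recursive. Its image is uniformly recursive, so by Lemma 7 it suffices to show that characteristic samples exist. Suppose that $\Phi(L)$ has none. We can then recursively choose $i_n$ and $y_n$ with
$$y_0,\ldots,y_{n-1}\in\Phi(L_{i_n}),\qquad y_n\in\Phi(L)\setminus\Phi(L_{i_n}).\tag{2}$$
Let $G_n$ be the set of queries answered negatively in the computation showing $y_n\notin\Phi(L_{i_n})$. If $X$ is disjoint from $G_n$, that computation is unchanged with oracle $X\cup L_{i_n}$. By monotonicity, $y_n\notin\Phi(X)$. Hence $G_n$ meets $L$ and every $L_{i_m}$ with $m>n$, contradicting 3. $\square$

A class has *finite elasticity* [18, 22] if there are no infinite sequences of members $X_n$ and numbers $x_n$ with $x_n\notin X_n$ and $x_n\in X_m$ for all $m>n$. It is *well-quasi-ordered by $\supseteq$* if every infinite sequence of members has positions $n<m$ with $X_n\supseteq X_m$. For a member $L$ of $\mathbf I$, let $\mathbf I_L$ be the class of members that do not contain $L$.

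In the next theorem, "relative to $A$" means that operators, learners and conjectured grammars may all use the oracle $A$.

**Theorem 18.** *Let $\mathbf I$ be an indexed family.*

1. *Every $\mathbf I_L$ has finite elasticity iff, relative to every oracle, all images under general recursive enumeration operators are **Ex**-learnable.*
2. *Every $\mathbf I_L$ is well-quasi-ordered by $\supseteq$ iff, relative to every oracle, all uniformly recursive images under enumeration operators are **Ex**-learnable.*

**Proof.** 1. Theorem 17 relativises. So the learning condition says that no member $L$ admits sequences as in its condition 3, whether recursive or not.

Suppose that such sequences exist. Every $L_{i_n}$ belongs to $\mathbf I_L$. Some element of the finite set $G_0$ lies in infinitely many later languages. Keep the first term and these later terms, and repeat the argument with the next term kept. This yields a witness against finite elasticity of $\mathbf I_L$. Conversely, given such a witness $(X_n,x_n)$, choose $a_n\in L\setminus X_n$ and put $G_n=\{x_n,a_n\}$.

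2. If an image $\Phi(L)$ has no characteristic sample, choose sequences satisfying (2). By monotonicity, $L\not\subseteq L_{i_n}$, and $L_{i_m}\not\subseteq L_{i_n}$ for $m>n$. Hence $\mathbf I_L$ is not well-quasi-ordered. Together with the relativised Lemma 7, this gives one direction.

For the other, let $X_n\in\mathbf I_L$ satisfy $X_m\not\subseteq X_n$ for all $m>n$. Under the tests "$X\not\subseteq X_n$", the image of $L$ is $\mathbb N$ and has no tell-tale. Relative to an oracle computing both $K$ and the indices of the $X_n$, these tests define an enumeration operator whose image is uniformly recursive. $\square$

The singletons and the nonerasing pattern languages have finite elasticity, since each datum belongs to only finitely many members. Both are therefore robustly learnable under general recursive operators. In particular, this definition avoids the difficulty with singletons noted in [12] without requiring automaticity.

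## 10 Conclusion

Robust language learning admits exact characterisations for all indexed families under recursive operators. Translators lead to a finite covering condition. General recursive operators lead to an effective local form of finite elasticity. Unrestricted enumeration operators leave only families close to chains of integers for behaviourally correct learning, and no infinite limit-enumerable class for explanatory learning. The first and last of these classifications rest on the isolation theorem, which reduces robust learning from positive data to identification by finitely many membership values.

Two questions remain. Theorem 14 is proved for indexed families, and we do not know the corresponding characterisation for enumerable classes of r.e. languages. Theorem 16 shows that there are infinite robust classes beyond limit-enumerability, but we have no description of all of them.
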